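# An Elementary Convergence Proof of Douglas–Rachford Splitting for Group-Sparse Feedback Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits Douglas–Rachford (DR) splitting for the sparse feedback linear-quadratic (SF-LQ) problem, in which a convex value function is minimized together with a group $\ell_0$-penalty. Feng, Li and Ni showed that the algorithm converges to a stationary point when its iterates stay in a region where the value function is smooth. We give a short, self-contained proof of their theorem. The Kurdyka–Łojasiewicz theory and semi-algebraic geometry behind the original argument are replaced by one identity for squared distances. Centered at the origin, the identity produces a cluster point. Centered at that cluster point, it gives convergence of the whole sequence. The proof also allows larger step sizes and shows that the communication topology is identified in finitely many iterations.

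**Index Terms.** Douglas–Rachford splitting, sparse feedback, hard thresholding, Fejér monotonicity.

## I. Introduction

In a distributed control system, each nonzero block of the feedback gain requires a communication link. Feng, Li and Ni (2025) [1] balance the number of links against performance by minimizing $f+g$, where $f$ is the value function of a semidefinite program and $g$ is a group $\ell_0$-penalty. Their main result, Theorem 2 of [1], states that DR splitting converges to a stationary point if $f$ is smooth on a region containing the iterates.

We prove this theorem in three steps. First, hard thresholding keeps one part of a vector and discards a bounded, orthogonal part, and this forces the iterates to have a cluster point. Second, a short descent estimate shows that the increments tend to zero. Third, the support must then become constant, after which the distance to the cluster point cannot increase.

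### A. Related Works

**1) SF-LQ Problem.** Lin *et al.* (2013) [2] designed sparse gains by the alternating direction method of multipliers (ADMM). The formulation and convergence theorem considered here are those of [1], which contains the only earlier proof that we know of. That paper also analyzes a projected subgradient warm start, which we do not treat.

**2) Nonconvex DR Splitting.** Li and Pong (2016) [3] and Themelis and Patrinos (2020) [4] analyzed DR splitting when one term has a globally Lipschitz gradient. They prove that a merit function decreases, and they obtain convergence of the whole sequence from the Kurdyka–Łojasiewicz (KL) inequality. The proof in [1] follows this route and ends by invoking Theorem 4.4 of [4]. Our Step 2 uses the same merit function, and its computation is that of inequality (4.6) in the arXiv version of [4], with the curvature term dropped.

**3) Piecewise Convex Structure.** Blumensath and Davies (2008) [5] and Lu (2014) [6] showed that iterative hard thresholding eventually fixes the support and becomes a convex method; see also Fang *et al.* (2024) [7]. Our Step 3 combines their idea with the classical Fejér argument for convex DR splitting [8], [9]. Bauschke and Noll (2014) [10] and Dao and Tam (2019) [11] used piecewise convexity to prove local convergence of DR splitting near strong fixed points. Tao *et al.* (2026) [12] used it for a restarted ADMM with a capped-$\ell_1$ penalty. The principle that stationary points of $\ell_0$-penalized convex problems are local minimizers appears in Feng and Wu (2019) [13] as well as in [1].

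### B. Contributions

**1) A Simpler Proof.**

- One identity (Lemma 2) yields both a cluster point and convergence to it. Its second use is classical. Its first use is the main observation of this paper: at the origin, the identity holds however the support changes, and it needs no smoothness.
- The proof uses no KL inequality, semi-algebraicity, interpolation inequality or subdifferential calculus. No result of [1] or [4] is assumed.

**2) Slightly Stronger Statements.**

- Theorem 2 enlarges the step-size range of [1] and adds finite identification of the support.
- Theorem 1 recovers the description of stationary points in [1] without its relative-interior hypothesis.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $[N]=\{1,\dots,N\}$. For a function $h$ and $\eta>0$, let
$$\mathbf{prox}_{\eta h}(z)=\operatorname*{argmin}_y\left\{\eta h(y)+\tfrac12\|y-z\|^2\right\}.$$
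A function is $L$-smooth on a set if it is differentiable at each point of the set and its gradient is $L$-Lipschitz there. If $h(y)$ is finite, the Fréchet subdifferential $\widehat\partial h(y)$ consists of all $\theta$ with $h(y')\ge h(y)+\langle\theta,y'-y\rangle+o(\|y'-y\|)$. The limiting subdifferential $\partial h(y)$ consists of all limits of $\theta_j\in\widehat\partial h(y_j)$ with $y_j\to y$ and $h(y_j)\to h(y)$.

## II. Preliminaries

The plant is
$$\dot x(t)=Ax(t)+B_2u(t)+B_1w(t),\qquad z(t)=Cx(t)+Du(t),\tag{1}$$
with feedback $u(t)=-Kx(t)$. Partitions of the $m$ inputs and the $n$ states divide $K\in\mathbb R^{m\times n}$ into $N$ blocks. For $y\in\mathbb R^{mn}$, viewed as a vectorized $m\times n$ matrix, let $y^\ell$ be its $\ell$-th block and let $\operatorname{supp}y=\{\ell\in[N]:y^\ell\ne0\}$. We keep the standing assumptions of [1].

**Assumption 1.** The matrices $C^\top C$, $D^\top D$ and $B_1B_1^\top$ are positive definite, and $C^\top D=0$. The pair $(A,B_2)$ is stabilizable, and no unobservable mode of $(A,C)$ lies on the imaginary axis.

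**Assumption 2.** The pair $(A,B_2)$ lies in the convex hull of given pairs $(A_i,B_{2,i})$, $i\in[M]$.

### A. SF-LQ Problem

Let $R=\operatorname{blockdiag}(C^\top C,D^\top D)$. Let $\mathscr W$ be the set of positive semidefinite matrices
$$W=\begin{pmatrix}W_1&W_2\\W_2^\top&W_3\end{pmatrix}$$
of order $n+m$ such that $W_1$ is block diagonal for the state partition and
$$A_iW_1+W_1A_i^\top-B_{2,i}W_2^\top-W_2B_{2,i}^\top+B_1B_1^\top\preceq0,\qquad i\in[M].\tag{2}$$
The gain associated with $W$ is $K=W_2^\top W_1^{-1}$, which has the same block pattern as $W_2^\top$. Given $\gamma>0$, define
$$f(y)=\inf\{\langle R,W\rangle:W\in\mathscr W,\ \operatorname{vec}(W_2^\top)=y\},\qquad g(y)=\gamma\,|\operatorname{supp}y|.\tag{3}$$
These functions are called $\widehat\varphi_1$ and $\widehat\varphi_2$ in [1], where the SF-LQ problem is posed as
$$\min_{y\in\mathbb R^{mn}}\ \zeta(y)\doteq f(y)+g(y).\tag{4}$$
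We take $\mathscr W\neq\emptyset$, as the hypotheses of both theorems below imply. Beyond this, we use only that $R\succ0$ and that $\mathscr W$ is a closed convex set of positive semidefinite matrices.

### B. DFT-LQ Problem

A set $\omega\subseteq[N]$ describes a communication topology and determines the subspace $P_\omega=\{y:\operatorname{supp}y\subseteq\omega\}$. In the same parameterization, the distributed LQ problem with fixed topology (DFT-LQ) is
$$\min_{y\in P_\omega}\ f(y).\tag{$Q_\omega$}$$

## III. DR Splitting Algorithm

### A. Optimization Landscape

The first lemma collects what we need to know about the two terms of (4). All proofs are in the Appendix.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $\eta>0$.*

1. *The function $f$ is convex and lower semicontinuous, and $f(y)\ge\mu\|y\|$ with $\mu=\lambda_{\min}(R)>0$.*
2. *Let $\tau=\sqrt{2\eta\gamma}$ and $v\in\mathbf{prox}_{\eta g}(z)$. For each $\ell$, either $v^\ell=z^\ell$ and $\|z^\ell\|\ge\tau$, or $v^\ell=0$ and $\|z^\ell\|\le\tau$.*

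The next statement links the two control problems and contains Theorem 1 of [1].

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $f(\bar y)<\infty$, and put $\omega=\operatorname{supp}\bar y$. The following are equivalent:*

- *(a) $\bar y$ is a global minimizer of $(Q_\omega)$;*
- *(b) $\bar y$ is a local minimizer of $\zeta$;*
- *(c) $0\in\partial\zeta(\bar y)$.*

The convergence proof uses only the implications (a) ⇒ (b) ⇒ (c).

### B. Convergence Analysis

With step size $\eta>0$ and relaxation parameter $\xi$, DR splitting for (4) reads
$$u_k=\mathbf{prox}_{\eta f}(s_k),\qquad v_k\in\mathbf{prox}_{\eta g}(2u_k-s_k),\qquad s_{k+1}=s_k+\xi(v_k-u_k).\tag{5}$$
Ties in the choice of $v_k$ may be broken arbitrarily. The smoothness hypothesis of [1] is as follows.

**Assumption 3.** There is a closed convex set $\mathcal S^*\subseteq\operatorname{dom}f$ that contains every $u_k$ and $s_k$ and on which $f$ is $L$-smooth.

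**Theorem 2.** *Let Assumptions 1–3 hold, let $\xi\in(0,2)$, and suppose that*
$$\eta^2L^2<1-\xi/2.\tag{6}$$
*Then $\{u_k\}$ and $\{v_k\}$ converge to a common point $\bar u$, and $0\in\partial\zeta(\bar u)$. Moreover, $\operatorname{supp}v_k$ equals $\omega\doteq\operatorname{supp}\bar u$ for all large $k$, and $\bar u$ is a local minimizer of (4) and a global minimizer of $(Q_\omega)$.*

Theorem 2 of [1] asserts the first conclusion under the condition
$$\eta<\min\left\{\frac{2-\xi}{2L},\frac1L\right\}.\tag{7}$$
Multiplying the two bounds in (7) gives (6), so that theorem is contained in ours. For $\xi=1$, the admissible range grows from $\eta L<1/2$ to $\eta L<1/\sqrt2$. When $f$ is convex and smooth on the whole space, the still larger range $\eta L<1$ is known [4].

The two proofs compare as follows.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Descent | Two-parameter interpolation inequality, with positivity of the constant referred to Theorem 4.1 of [4] | Gradient inequality and a difference of squares |
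| Lower bound and cluster point | Quadratic upper bound on $\mathcal S^*$ and the theory of [4] | Lemma 2 at the origin |
| Convergence of the whole sequence | Semi-algebraicity and the KL-based Theorem 4.4 of [4] | Lemma 2 at the cluster point |
| Stationarity | Outer semicontinuity of the proximal map and a subdifferential sum rule | Direct check of local minimality |

The argument in [1] also treats $v_k$ as the minimizer of a model over $\mathcal S^*$, although Assumption 3 does not place $v_k$ in that set. The proof below never evaluates $f$ at $v_k$, so this issue does not arise.

## IV. Conclusion

Convergence of DR splitting for the SF-LQ problem follows from the convexity and coercivity of $f$ and the explicit form of hard thresholding. Smoothness is needed only to compare consecutive gradients, through inequality (9) below, and only to show that the increments vanish. Any weakening of Assumption 3 can therefore concentrate on that single step.

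## Appendix

### Proof of Lemma 1

1) Every $W\in\mathscr W$ satisfies
$$\langle R,W\rangle\ge\mu\operatorname{Tr}W\ge\mu\|W\|\ge\mu\|W_2\|.$$
This gives the lower bound and shows that each set $\{W\in\mathscr W:\langle R,W\rangle\le\alpha\}$ is compact. Hence the infimum in (3) is attained when finite. The level set $\{f\le\alpha\}$ is thus a linear image of a compact set, so it is closed. Taking convex combinations of minimizers in (3) shows that $f$ is convex.

2) The minimization separates over blocks. The choice $v^\ell=0$ costs $\|z^\ell\|^2/2$, and a nonzero choice costs $\tau^2/2+\|v^\ell-z^\ell\|^2/2$. Comparing these costs gives the claim. ∎

### Proof of Theorem 1

(a) ⇒ (b). For $y$ near $\bar y$ we have $\operatorname{supp}y\supseteq\omega$ and, by lower semicontinuity, $f(y)>f(\bar y)-\gamma$. If $\operatorname{supp}y=\omega$, then $\zeta(y)\ge\zeta(\bar y)$ by (a). Otherwise $g(y)\ge g(\bar y)+\gamma$, and again $\zeta(y)\ge\zeta(\bar y)$.

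(b) ⇒ (c). By definition, $0\in\widehat\partial\zeta(\bar y)\subseteq\partial\zeta(\bar y)$.

(c) ⇒ (a). Take $y_j\to\bar y$ and $\theta_j\in\widehat\partial\zeta(y_j)$ with $\theta_j\to0$, and fix $y\in P_\omega\cap\operatorname{dom}f$. For large $j$ we have $\operatorname{supp}y\subseteq\omega\subseteq\operatorname{supp}y_j$, so $g\le g(y_j)$ on the segment from $y_j$ to $y$. By convexity of $f$,
$$\zeta(y_j+t(y-y_j))-\zeta(y_j)\le t\,(f(y)-f(y_j)),\qquad 0<t\le1.$$
Dividing by $t$ and letting $t\downarrow0$ gives $\langle\theta_j,y-y_j\rangle\le f(y)-f(y_j)$. Letting $j\to\infty$ and using lower semicontinuity gives $f(\bar y)\le f(y)$. ∎

### Proof of Theorem 2

Put
$$p_k=s_k-u_k,\qquad r_k=v_k-u_k,\qquad q_k=p_k+r_k.$$
The optimality condition for $u_k$ is $p_k=\eta\nabla f(u_k)$. Convexity and Assumption 3 therefore give
$$\eta f(y)\ge\eta f(u_k)+\langle p_k,y-u_k\rangle\quad\text{for all }y,\tag{8}$$
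$$\|p_{k+1}-p_k\|\le\eta L\|u_{k+1}-u_k\|.\tag{9}$$
Since $2u_k-s_k=v_k-q_k$, Lemma 1 shows that each block satisfies
$$\text{either}\quad q_k^\ell=0,\ \ \|v_k^\ell\|\ge\tau,\qquad\text{or}\quad v_k^\ell=0,\ \ \|q_k^\ell\|\le\tau.\tag{10}$$
In particular, $\langle v_k,q_k\rangle=0$ and $\|q_k\|\le\tau\sqrt N$.

**Lemma 2.** *If $u,p\in\mathbb R^{mn}$ satisfy $\langle v_k-u,q_k-p\rangle=0$, then, with $s=u+p$,*
$$\|s_k-s\|^2-\|s_{k+1}-s\|^2=2\xi\langle u_k-u,p_k-p\rangle+\xi(2-\xi)\|r_k\|^2.\tag{11}$$

*Proof.* Since $s_{k+1}=s_k+\xi r_k$, the left side equals $-2\xi\langle s_k-s,r_k\rangle-\xi^2\|r_k\|^2$. Since $v_k=u_k+r_k$ and $q_k=p_k+r_k$, the hypothesis reads
$$-\langle s_k-s,r_k\rangle=\langle u_k-u,p_k-p\rangle+\|r_k\|^2.$$
Substitution gives (11). ∎

**Step 1: the sequence $\{(u_k,p_k)\}$ has a cluster point.** By (8) with $y=u_0$ and Lemma 1,
$$\langle u_k,p_k\rangle\ge\eta\mu\|u_k\|-\eta f(u_0)-\|u_0\|\|p_k\|.$$
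Lemma 2 applies with $u=p=0$ and gives
$$\|s_k\|^2-\|s_{k+1}\|^2\ge2\xi\big(\eta\mu\|u_k\|-\eta f(u_0)-\|u_0\|\|p_k\|\big)+\xi(2-\xi)\|p_k-q_k\|^2.$$
Suppose there is no cluster point, so that $\|u_k\|+\|p_k\|\to\infty$. As $\{q_k\}$ is bounded, the last term grows quadratically in $\|p_k\|$, and the right side tends to $+\infty$. This forces $\|s_k\|^2\to-\infty$, which is absurd. Hence $(u_k,p_k)$ converges to some $(\bar u,\bar p)$ along a subsequence $\mathbb K$.

**Step 2: the increments vanish.** Put $a_k=u_{k+1}-u_k$, $b_k=p_{k+1}-p_k$, and
$$E_k=\eta f(u_k)+\eta g(v_k)+\langle p_k,r_k\rangle+\tfrac12\|r_k\|^2.$$
Since $v_{k+1}\in\mathbf{prox}_{\eta g}(u_{k+1}-p_{k+1})$, it minimizes
$$y\mapsto\eta g(y)+\langle p_{k+1},y-u_{k+1}\rangle+\tfrac12\|y-u_{k+1}\|^2.$$
Compare with $y=v_k$, for which $y-u_{k+1}=r_k-a_k$, and then use (8) at index $k+1$ with $y=u_k$:
$$\begin{aligned}
E_{k+1}&\le\eta f(u_{k+1})+\eta g(v_k)+\langle p_{k+1},r_k-a_k\rangle+\tfrac12\|r_k-a_k\|^2\\
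&\le\eta f(u_k)+\eta g(v_k)+\langle p_{k+1},r_k\rangle+\tfrac12\|r_k-a_k\|^2\\
&=E_k+\langle b_k-a_k,r_k\rangle+\tfrac12\|a_k\|^2.
\end{aligned}$$
Now $\xi r_k=s_{k+1}-s_k=a_k+b_k$. Together with (9), this yields
$$\xi(E_k-E_{k+1})\ge\left(1-\tfrac\xi2\right)\|a_k\|^2-\|b_k\|^2\ge\left(1-\tfrac\xi2-\eta^2L^2\right)\|a_k\|^2.\tag{12}$$
By (6), $\{E_k\}$ is nonincreasing. It is bounded below along $\mathbb K$, because $E_k\ge-\frac12\|p_k\|^2$, so it converges. Thus $a_k\to0$ by (12), $b_k\to0$ by (9), and $r_k=(a_k+b_k)/\xi\to0$.

**Step 3: the cluster point is the limit and is stationary.** By (10), a change of support requires $\|v_{k+1}-v_k\|\ge\tau$. But $v_{k+1}-v_k=a_k+r_{k+1}-r_k\to0$. Hence $\operatorname{supp}v_k$ is a fixed set $\omega$ from some index $k_0$ on, and (10) gives
$$v_k\in P_\omega,\qquad q_k\in P_\omega^\perp\qquad(k\ge k_0).$$
Since $r_k\to0$, we have $(v_k,q_k)\to(\bar u,\bar p)$ along $\mathbb K$. Therefore $\bar p\in P_\omega^\perp$ and, by (10), $\operatorname{supp}\bar u=\omega$. Passing to the limit in (8) along $\mathbb K$, by lower semicontinuity, gives $f(\bar u)<\infty$ and
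$$\eta f(y)\ge\eta f(\bar u)+\langle\bar p,y-\bar u\rangle\quad\text{for all }y.\tag{13}$$
Adding (8) at $y=\bar u$ to (13) at $y=u_k$ yields
$$\langle u_k-\bar u,p_k-\bar p\rangle\ge0.\tag{14}$$

For $k\ge k_0$ we have $v_k-\bar u\in P_\omega$ and $q_k-\bar p\in P_\omega^\perp$, so Lemma 2 applies with $(u,p)=(\bar u,\bar p)$. Put $\bar s=\bar u+\bar p$. By (11) and (14), $\|s_k-\bar s\|$ is nonincreasing for $k\ge k_0$. It tends to zero along $\mathbb K$, hence along the whole sequence. By (14) again,
$$\|u_k-\bar u\|^2\le\|(u_k-\bar u)+(p_k-\bar p)\|^2=\|s_k-\bar s\|^2\to0.$$
So $u_k\to\bar u$ and $v_k=u_k+r_k\to\bar u$.

Finally, the inner product in (13) vanishes for $y\in P_\omega$, so $\bar u$ is a global minimizer of $(Q_\omega)$. By Theorem 1, $\bar u$ is a local minimizer of $\zeta$ and $0\in\partial\zeta(\bar u)$. ∎
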